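# Minimax Rates for Functional Variance Trajectories With Rough Means and Nearly Normal Errors

Claude

*Autonomous unpublished manuscript*

A functional variance process attaches a random log-variance trajectory to each curve in a sample. We determine how accurately these trajectories can be recovered, uniformly and up to one common additive constant, when the mean trajectories are rough. We assume $m$ equispaced measurements on each of polynomially many curves, $\alpha$-Hölder means, $\beta$-Hölder log-variances with $\beta\ge1$, and independent errors with a common unknown symmetric sub-Gaussian law. Given small lower bounds on the absolute values of finitely many error cumulants, we obtain upper and lower bounds for the minimax risk. They agree up to constants, one of which appears in an exponent. For $\alpha<\beta/(8\beta+4)$, the classical rate is attainable up to a factor $m^{o(1)}$ if and only if the lower bound on the absolute excess kurtosis is of larger order than $1/\log m$. The impossibility result rests on a family of error laws for which a rough mean can imitate a change of scale with exponential accuracy.

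KEY WORDS: Cumulant; Functional data; Kurtosis; Lower bound; Variance function; Zeros of the Laplace transform.

## 1. INTRODUCTION

In the heteroscedastic regression model
$$Y_j=g(t_j)+v(t_j)^{1/2}\varepsilon_j,\qquad t_j=j/m,$$
estimation of the variance function $v$ requires removal of the unknown mean $g$, by smoothing or by differencing (Müller and Stadtmüller 1987; Hall and Carroll 1989). Wang, Brown, Cai, and Levine (2008) determined the cost of this step. If $g$ and $v$ have Hölder exponents $\alpha$ and $\beta$, the minimax root mean squared error is of order $m^{-2\alpha}+m^{-\beta/(2\beta+1)}$. Their lower bound uses normal errors. Related results concern random designs (Shen, Gao, Witten, and Han 2020; Aronow and Lopatto 2026) and testing (Kotekal and Kundu 2023).

Müller, Stadtmüller, and Yao (2006), henceforth MSY, replaced the single variance function by a process. Each subject has a mean trajectory $S_i$ and a log-variance trajectory $V_i$, and the log squared errors deviate from $V_i$ by white noise of unspecified distribution. For twice differentiable $S_i$, their Theorem 3 establishes uniform consistency of estimates of the $V_i$. Their error bounds carry a presmoothing term that is at least of order $m^{-1/3}$. We ask what the best rate is, and how much smoothness of $S_i$ it requires.

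The answer depends on the white noise. Put
$$\delta=m^{-\alpha},\qquad p=\frac{\beta}{2\beta+1},\qquad r_m=\Big(\frac{\log m}{m}\Big)^{p},$$
so that $r_m$ is the classical uniform rate. Let $\alpha\le1\le\beta$. Consider symmetric sub-Gaussian errors whose excess kurtosis is at least $\eta$ in absolute value, with $\eta$ below a small constant. We show that the minimax risk for the $V_i$, up to a common additive constant, is of order
$$\min\Big\{\delta^2+r_m,\ \ \frac{\delta^4}{\eta}+r_m\eta^{-2p},\ \ r_m e^{\Theta(1/\eta)}\Big\},\tag{1}$$
where $\Theta(1/\eta)$ lies between two constant multiples of $1/\eta$. The first term is the uniform version of the rate of Wang et al. The second comes from the fourth cumulant. The third is free of $\delta$ and comes from a complex zero of the Laplace transform of the errors. Our theorems treat any finite collection of even cumulants in the same way.

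The closest earlier work on nonnormal noise concerns treatment effects. Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025) showed that nonnormality permits higher-order insensitivity to nuisance functions. The latter authors also showed that an $\ell$th error cumulant can be estimated with a bias of $\ell$th order in the error of the mean. That idea underlies the second term of (1). The link between zeros and normality goes back to Marcinkiewicz (1939), with quantitative forms due to Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). Our contribution is the uniform rate over classes of nonnormal laws that may approach normality, together with the matching lower bound.

Section 2 describes the model and Section 3 the estimator. Results appear in Section 4 and remarks in Section 5. Details of the estimator, assumptions, and proofs are collected in Appendixes A, B, and C.

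## 2. TRAJECTORIES, ERRORS, AND CUMULANTS

The observations are
$$X_{ij}=S_i(t_j)+e^{V_i(t_j)/2}\varepsilon_{ij},\qquad t_j=j/m,\quad i\le n,\quad j\le m.\tag{2}$$
The errors are iid with a symmetric law $F$ of variance one and are independent of the trajectories. MSY normalize by $E\log\varepsilon_{ij}^2=0$ instead, which shifts all $V_i$ by the same constant. We use the loss
$$\mathcal L=\min\Big\{1,\ \inf_{a\in\mathbb R}\max_{i\le n}\|\hat V_i-V_i-a\|_\infty\Big\},$$
which does not depend on the normalization. It controls the centered trajectories $V_i-n^{-1}\sum_kV_k$, and hence their sample covariance, from which the principal components of the variance process are computed.

Fix an even integer $J\ge4$. The index $\ell$ ranges over $\{2,4,\dots,J\}$, and $\kappa_\ell$ is the $\ell$th cumulant of $F$. Thus $\kappa_2=1$, and $\kappa_4$ is the excess kurtosis. For a nonnegative vector $\boldsymbol\eta=(\eta_\ell)$ with $\eta_2=1$, define
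$$\Delta=\min_{\ell\ge4}\eta_\ell^{-1/(\ell-2)},\qquad 
\Psi(\boldsymbol\eta,b)=\min\Big\{\min_\ell\Big(\frac{\delta^\ell}{\eta_\ell}+r_m\eta_\ell^{-2p}\Big),\ r_me^{b\Delta^2}\Big\},\tag{3}$$
with $1/0=\infty$. The quantity $\Delta$ is a version of the parameter used in the method of cumulants (Saulis and Statulevičius 1991). It is large when all the $\eta_\ell$, $\ell\ge4$, are small.

## 3. ESTIMATION OF THE VARIANCE TRAJECTORIES

We work with the differences $D_{ik}=X_{i,2k}-X_{i,2k-1}$, whose means are $O(\delta)$, and proceed in three steps.

1. On blocks of consecutive differences, compute unbiased cumulant statistics of orders $2,4,\dots,J$.
2. On short blocks, compute empirical Laplace transforms at complex arguments, after rescaling by trial variance functions.
3. Among all parameter values that reproduce these statistics within sampling error, select one with the smallest mean increments, and report its log-variance trajectories.

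The means enter a local Laplace transform essentially as a factor that has no zeros in a large disk and equals one at the origin. The average of the log modulus of such a factor over a circle vanishes. If the circle encloses a zero of the error transform, the corresponding average for the data still responds to a change of scale. This produces the last term in (3). The estimator uses neither $\alpha$ nor the cumulants of $F$.

## 4. ASYMPTOTIC RESULTS

Assumptions (A1)–(A3) require $\alpha$-Hölder means with $0<\alpha\le1$, $\beta$-Hölder log-variances with $\beta\ge1$, symmetric sub-Gaussian errors, and $n$ at most a power of $m$. Positive constants $c,C,\eta_0$ depend only on $J$ and the constants in these assumptions. All statements hold for $m\ge m_0$, where $m_0$ has the same dependence.

**Theorem 1.** Under (A1)–(A3), the estimator of Appendix A satisfies
$$E\mathcal L\le C\,\Psi\big((|\kappa_\ell|),C\big)$$
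for every error law and all fixed trajectories.

The next result shows that this bound cannot be improved in terms of the cumulants, even if all population quantities are known.

**Theorem 2.** Let $0\le\eta_\ell\le\eta_0$ for $\ell\ge4$. There exist

- an error law satisfying (A2), with a smooth positive density and $|\kappa_\ell|\ge\eta_\ell$ for all $\ell$, and
- independent processes $S$ and $V$, depending on $m$, with paths satisfying (A1),

for which the following holds. If the $(S_i,V_i)$ are iid copies of $(S,V)$, then for every $n$ and every estimator, including those that use the laws of $S$, $V$, and the errors,
$$E\mathcal L\ge c\,\Psi(\boldsymbol\eta,c).$$

Let $\mathcal R$ be the minimax value of $E\mathcal L$ under (A1)–(A3) and the constraints $|\kappa_\ell|\ge\eta_\ell$. Because $\Psi$ is nonincreasing in each $\eta_\ell$, the theorems give
$$c\,\Psi(\boldsymbol\eta,c)\le\mathcal R\le C\,\Psi(\boldsymbol\eta,C)\qquad\text{whenever }\max_{\ell\ge4}\eta_\ell\le\eta_0.\tag{4}$$
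Formula (1) is the case $J=4$.

**Corollary 1.** Assume (A1)–(A3). Suppose that only one cumulant of order $\ell\ge4$ is constrained, with $\eta_\ell=\eta\in(0,\eta_0]$.

(a) If $\eta\le c(\log m)^{1-\ell/2}$, then $\mathcal R\asymp\min\{\delta^2+r_m,\ \delta^\ell/\eta+r_m\eta^{-2p}\}$.

(b) If $\alpha<p/\ell$ and $\eta=\eta(m)$, then $\mathcal R=r_m m^{o(1)}$ if and only if $\eta(\log m)^{\ell/2-1}\to\infty$.

(c) Fix $\eta$ and let $m$ be sufficiently large, depending on $\eta$. Then $\mathcal R/r_m$ is of order $1$ for $\alpha\ge p/2$, of order $\eta^{-2p}$ for $p/\ell\le\alpha<p/2$, and of order $\exp\{\Theta(\eta^{-2/(\ell-2)})\}$ for $\alpha<p/\ell$.

For twice differentiable variance trajectories, $\beta=2$, the optimal rate is $(\log m/m)^{2/5}$ throughout $1/5\le\alpha\le1$, with no requirement of nonnormality. Two derivatives of the mean are therefore far more than is needed. For rougher means the kurtosis matters. With $\beta=2$ and $\alpha=1/20$, for example, we obtain the following rates.

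| Lower bound $\eta$ on absolute excess kurtosis | Minimax risk |
|---|---|
| $\eta\le m^{-1/10}$ | $m^{-1/10}$ |
| $m^{-1/10}\le\eta\le c/\log m$ | $m^{-1/5}/\eta$ |
| $\eta\log m\to\infty$ | $m^{-2/5+o(1)}$ |

Thus the exponent doubles between $\eta=c/\log m$ and $\eta=\log\log m/\log m$.

## 5. CONCLUDING REMARKS

By Marcinkiewicz's theorem, no nonnormal law has a polynomial cumulant generating function. The laws behind Theorem 2 violate this restriction as nearly as the problem allows: up to an error $e^{-c\Delta^2}$, a change of scale alters only finitely many cumulants. A rough mean can supply those alterations, provided they are small enough. Theorem 1 shows that no sub-Gaussian family achieves this with an error of substantially smaller exponential order.

We have not matched the two constants in the exponential term of (4). The estimator establishes attainability and is not designed for efficient computation. The optimality statements concern individual trajectories; we make none for the population mean or covariance of $V$.

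## APPENDIX A: ESTIMATION PROCEDURE

Let $\tau_k=t_{2k}$ and $N_0=\lceil m r_m^{1/\beta}\rceil$. Then $N_0\ge m^{2/3}$ and $(\log m/N_0)^{1/2}\le r_m$. A *block* $B$ is a set of at least $N_0$ consecutive integers in $\{1,\dots,\lfloor m/2\rfloor-J\}$. We write $\operatorname{av}_B$ for the average over $k\in B$, with functions evaluated at $\tau_k$.

Express the $\ell$th cumulant as a polynomial in raw moments. Replace each product $\mu_{j_1}\cdots\mu_{j_a}$ by $x_1^{j_1}\cdots x_a^{j_a}$, and symmetrize over $x_1,\dots,x_\ell$. The result is Fisher's $k$-statistic $T_\ell$, a homogeneous polynomial of degree $\ell$ that is unbiased for the cumulant under iid sampling. For every block set
$$\bar T_{iB\ell}=\operatorname{av}_BT_\ell(D_{ik},\dots,D_{i,k+\ell-1}).$$

Let $\mathcal H$ be the Hölder ball in (A1). Fix a set $\mathcal Q$ of at most $m^C$ functions bounded by $L$, with the following property. For each $v\in\mathcal H$ and each block of size $N_0$, some $q\in\mathcal Q$ satisfies $|v/2-q|\le Cr_m$ on that block. Taylor polynomials with centers and coefficients rounded to multiples of $1/m$, clipped to $[-L,L]$, form such a set. For $|B|=N_0$ and $q\in\mathcal Q$, put
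$$\Lambda_{iBq}(z)=\operatorname{av}_B\exp\{ze^{-q(\tau_k)}D_{ik}\}.$$

A *candidate* $\vartheta$ consists of numbers $s_{ik}\in[-L,L]$, functions $v_i\in\mathcal H$, and an error law satisfying (A2). Under $\vartheta$, the differences are independent and distributed as
$$s_{ik}+e^{v_i(t_{2k})/2}\varepsilon-e^{v_i(t_{2k-1})/2}\varepsilon',$$
with $\varepsilon,\varepsilon'$ independent errors. The candidate is *admissible* if
$$|\bar T_{iB\ell}-E_\vartheta\bar T_{iB\ell}|\le C_1\Big(\frac{\log m}{|B|}\Big)^{1/2},\qquad
|\Lambda_{iBq}(z)-E_\vartheta\Lambda_{iBq}(z)|\le r_me^{C_1(1+|z|^2)}\tag{A.1}$$
for all indices and all $z\in m^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ with $|z|\le\log m$. Here $C_1$ is a sufficiently large constant, not depending on $\alpha$.

Select an admissible candidate minimizing $\max|s_{ik}|$, and set $\hat V_i=v_i$. If none is admissible, set $\hat V_i=0$. The candidate space is compact under uniform convergence of the $v_i$ and weak convergence of the law. The expectations in (A.1) are continuous on it, so a measurable minimizer exists.

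## APPENDIX B: ASSUMPTIONS AND NOTATION

**(A1)** For some $0<\alpha\le1$, $\beta\ge1$, and $L>0$, we have $|S_i(s)-S_i(t)|\le L|s-t|^\alpha$ on $[0,1]$, and $V_i\in\mathcal H$. With $d=\lceil\beta\rceil-1$, the class $\mathcal H$ consists of functions whose derivatives of orders $0,\dots,d$ are bounded by $L$ and whose $d$th derivative is $(\beta-d)$-Hölder with constant $L$.

**(A2)** The error law is symmetric with variance one, and $Ee^{\lambda\varepsilon}\le e^{K\lambda^2}$ for all real $\lambda$. The constant $K$ is at least the constant $K_0(J)$ arising in Lemma C.4.

**(A3)** $n\le m^\zeta$ for a fixed $\zeta$.

Unnumbered constants may change from line to line. Note that $1/p=2+1/\beta$, that functions in $\mathcal H$ are $L$-Lipschitz, and that (A2) bounds each cumulant by a constant.

## APPENDIX C: PROOFS

**Lemma C.1.** With probability at least $1-C/m$, the true parameter is admissible.

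*Proof.* The $D_{ik}$ have bounded means and are uniformly sub-Gaussian. With probability at least $1-1/m$, all of them are bounded by $C(\log m)^{1/2}$. Set a summand to zero if one of its arguments exceeds this level. By the Cauchy–Schwarz inequality, this changes its expectation by at most $C/m$ times its $L^2$ norm.

The truncated $T_\ell$ have bounded variances and are bounded by $C(\log m)^{J/2}$. They are independent within each residue class of $k$ modulo $\ell$. The truncated exponentials are independent, have second moments at most $e^{C(1+|z|^2)}$, and are bounded by
$$e^{C|z|\sqrt{\log m}}\le m^{1/4}e^{C^2|z|^2}.$$
There are at most $m^C$ inequalities in (A.1), and $|B|\ge m^{2/3}$. Bernstein's inequality and a union bound complete the proof. ∎

**Lemma C.2.** Suppose that $w^{(d)}$ is $(\beta-d)$-Hölder with constant $H$, and that $N_0\le N\le cm$. Then
$$\|w\|_\infty\le C\Big\{\max_{|B|=N}|\operatorname{av}_Bw|+H(N/m)^\beta\Big\}.$$

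*Proof.* Let $h=N/m$. Within distance $Ch$ of any $t$ there are $d+1$ adjacent blocks of size $N$. On them, $w$ differs from its Taylor polynomial $P$ at $t$ by at most $CHh^\beta$.

A polynomial of degree at most $d$ with zero integrals over $d+1$ adjacent intervals has $d+1$ roots, and so vanishes. After rescaling by $h$, the block averages are Riemann sums for such integrals. Equivalence of norms gives $|P(t)|\le C\max|\operatorname{av}_BP|$, uniformly for large $N$. ∎

**Lemma C.3.** If a candidate has cumulants $\kappa'_\ell$ and $\max|s_{ik}|\le L\delta$, then
$$E_\vartheta\bar T_{iB\ell}=2\kappa'_\ell\operatorname{av}_Be^{\ell v_i/2}+O(\delta^\ell+m^{-1}).$$

*Proof.* We use the additivity of $k$-statistics (Tukey 1950). For iid $Y_1,\dots,Y_\ell$ and a fixed vector $s$,
$$ET_\ell(s+Y)=\kappa_\ell(Y_1)+T_\ell(s).$$
To verify this, let $P(s)$ be the difference of the two sides. It is symmetric. By additivity of cumulants, it has mean zero when the coordinates of $s$ are iid from any finitely supported law. Give the points $x_1,\dots,x_\ell$ masses $w_1,\dots,w_\ell$. The mean is a homogeneous polynomial in the masses, and its coefficient of $w_1\cdots w_\ell$ is $\ell!P(x)$. Hence $P=0$.

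In the $k$th summand of $\bar T_{iB\ell}$, replace all scale factors by $e^{v_i(\tau_k)/2}$. This changes the expectation by $O(1/m)$. Now apply the identity and $|T_\ell(s)|\le C\delta^\ell$. ∎

### Proof of Theorem 1

We work on the event of Lemma C.1. Its complement contributes at most $C/m$, which is negligible because $\Psi\ge cr_m$. On this event the selected candidate, marked by hats, has $\max|\hat s_{ik}|\le L\delta$.

*The cumulant bounds.* Fix $\ell$ with $\eta=|\kappa_\ell|>0$, and let $\rho=\delta^\ell/\eta+r_m\eta^{-2p}$. We may assume that $\rho$ is below a small constant. Choose
$$N=\max\{N_0,\lceil m(r_m\eta^{-2p})^{1/\beta}\rceil\}.$$
Then $(N/m)^\beta\le C\rho$ and $\delta^\ell+(\log m/N)^{1/2}\le\eta\rho$. Put
$$w_i=\kappa_\ell e^{\ell V_i/2}-\hat\kappa_\ell e^{\ell\hat V_i/2}.$$
Both parameters are admissible, so Lemma C.3 gives $|\operatorname{av}_Bw_i|\le C\eta\rho$ for $|B|=N$. Any one block shows that $|\hat\kappa_\ell|\le C\eta$. Lemma C.2 therefore applies with $H\le C\eta$ and gives $\|w_i\|_\infty\le C\eta\rho$. Consequently
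$$(\hat\kappa_\ell/\kappa_\ell)\,e^{\ell(\hat V_i-V_i)/2}=1+O(\rho)$$
uniformly in $i$ and $t$. Taking logarithms yields $\mathcal L\le C\rho$. For $\ell=2$ both cumulants equal one, so that
$$\max_i\|\hat V_i-V_i\|_\infty\le C(\delta^2+r_m).\tag{C.1}$$

*Choice of a circle.* Let $\Delta$ be given by (3) with $\eta_\ell=|\kappa_\ell|$, and assume that it is finite. Note that $\Delta\ge c$. The function $\Phi(z)=(Ee^{z\varepsilon})^2$ is entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^{2K|z|^2}$.

If $\Phi$ has no zero in $|z|<x$, then $\log\Phi$ is analytic there, with real part at most $2Kx^2$. The Borel–Carathéodory bound on its Taylor coefficients gives $|\kappa_\ell|\le2K\ell!\,x^{2-\ell}$. Hence $\Phi$ has a zero of modulus at most $C\Delta$.

We use the following form of the minimum modulus theorem (Levin 1980, chap. I, thm. 11). For entire $\Phi$ with $\Phi(0)=1$ and any $x>0$, some $\varrho\in(x,2x)$ satisfies
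$$\min_{|z|=\varrho}\log|\Phi(z)|\ge-C\log\max_{|z|\le4ex}|\Phi(z)|.$$
We obtain a circle $|z|=\varrho\le C\Delta$ that encloses a zero and on which $|\Phi|\ge1/Q$. Here $Q=e^{C\Delta^2}\ge\max(2,\varrho)$.

It remains to prove $\mathcal L\le Q^Cr_m$. Let $C_2$ be a large constant, chosen after the exponents $C$ in the next step. Because $\delta+r_m\le m^{-c}$, the claim is trivial, with a larger exponent, if $\delta+r_m>Q^{-C_2}$. We therefore assume
$$\delta+r_m\le Q^{-C_2}.\tag{C.2}$$
In particular, $\varrho\le C(\log m)^{1/2}$.

*Comparison on the circle.* Let $u_i=(V_i-\hat V_i)/2$. Fix $i$ and a block of size $N_0$, and choose $q\in\mathcal Q$ approximating $\hat V_i/2$ on it.

Under either parameter, the expected value of $\Lambda_{iBq}$ and its derivative are bounded by $Q^C$ near the circle. Thus (A.1) shows that the two expectations differ by at most $Q^Cr_m$ on the whole circle. By Cauchy's estimates, we may replace $q$ by $\hat V_i/2$ in the error transforms, and $t_{2k-1}$ by $\tau_k$, at a further cost $Q^Cr_m$. This gives
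$$\operatorname{av}_B\,e^{z\sigma_k}\Phi(ze^{u_i(\tau_k)})=\hat A(z)\hat\Phi(z)+O(Q^Cr_m),\qquad|z|=\varrho.\tag{C.3}$$
Here $\sigma_k=e^{-q(\tau_k)}s_{ik}$ and $A(z)=\operatorname{av}_Be^{z\sigma_k}$, and $\hat A$ is defined likewise from the $\hat s_{ik}$. On the disk, all the exponentials in $A$ and $\hat A$ equal $1+O(Q^C\delta)$. By (C.2), both functions lie within $1/2$ of one there. They equal one at the origin, so $\log|A|$ and $\log|\hat A|$ have circle average zero.

Let $u_0$ be the midpoint of the smallest interval containing all values $u_i(t)$, and put $U=\max_i\|u_i-u_0\|_\infty$. Then $\mathcal L\le2U$, and (C.1) gives $|u_0|+U\le C(\delta^2+r_m)$.

Set $\phi(z)=\Phi(ze^{u_0})$. By (C.2) and Rouché's theorem, $|\phi|\ge1/(2Q)$ on the circle, and $\phi$ has $N_\phi\ge1$ zeros inside it. Expanding (C.3) about $u_0$ gives
$$A(z)\phi(z)\Big\{1+(\operatorname{av}_Bu_i-u_0)\frac{z\phi'(z)}{\phi(z)}+O(Q^C\Xi)\Big\}=\hat A(z)\hat\Phi(z),$$
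where $\Xi=r_m+(\delta+U)U$.

Take log moduli and average over the circle. The factors $A$ and $\hat A$ disappear. By the argument principle, the average of $z\phi'/\phi$ is $N_\phi$. The average of $\log|\hat\Phi/\phi|$ depends on neither $i$ nor $B$. Hence there is a single number $u_*$ with
$$|\operatorname{av}_Bu_i-u_*|\le Q^C\Xi\qquad\text{for all }i\text{ and all }|B|=N_0.$$
Lemma C.2 and the definition of $U$ now give
$$U\le\max_i\|u_i-u_*\|_\infty\le Q^C\{r_m+(\delta+U)U\}.$$
By (C.1) and (C.2), $Q^C(\delta+U)\le1/2$. Thus $U\le2Q^Cr_m$, as required. ∎

We next construct the least favorable errors. The estimates use the saddlepoint method of Daniels (1954), applied to a signed density.

**Lemma C.4.** Let $\eta_\ell\le\eta_0$ for $\ell\ge4$. There is a smooth positive density $f$ satisfying (A2), with $|\kappa_\ell|\ge\eta_\ell$, and there are numbers $|a_\ell|\le C\eta_\ell$, such that
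$$\int\frac{(f^{(j)})^2}{f}\le C_j\quad(j\ge1),\qquad
\int\frac{\{(xf)'+\sum_\ell a_\ell f^{(\ell)}\}^2}{f}\le Ce^{-c\Delta^2}.\tag{C.4}$$
The constants depend only on $J$ and, where indicated, on $j$.

*Proof.* If $\Delta=\infty$, take the standard normal density and $a_2=1$. Otherwise put $x_0=c_0\Delta$, with $c_0$ small. After fixing $c_0$, we make $\Delta$ large by reducing $\eta_0$. Define
$$\theta_2=\tfrac12,\qquad\theta_\ell=-(-1)^{\ell/2}\,\frac{\eta_\ell+e^{-x_0^2/12}}{\ell!}\quad(\ell\ge4),\qquad\psi(z)=\sum_\ell\theta_\ell z^\ell,$$
so that $|\theta_\ell|\le\Delta^{2-\ell}$. Let $g$ be the real, even Schwartz function with Fourier transform $e^{\psi(\mathrm i\omega)}$. It has integral one and formal cumulants $\ell!\theta_\ell$. Differentiating the transform shows that
$$(xg)'+\sum_\ell\ell\theta_\ell g^{(\ell)}=0.\tag{C.5}$$

For real $\lambda,\omega$ and $\ell\ge4$, binomial expansion and the choice of signs give
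$$\operatorname{Re}\theta_\ell\{(\lambda+\mathrm i\omega)^\ell-\lambda^\ell\}\le|\theta_\ell|\big(-\omega^\ell/2+C\lambda^{\ell-2}\omega^2\big).$$
Thus, for small $c_0$ and $|\lambda|\le4x_0$,
$$\tfrac34\le\psi''(\lambda)\le\tfrac54,\qquad\operatorname{Re}\psi(\lambda+\mathrm i\omega)\le\psi(\lambda)-\omega^2/4.$$
We may shift the inversion contour to obtain
$$g^{(j)}(x)=\frac1{2\pi}\int(-z)^je^{\psi(z)-zx}\,d\omega,\qquad z=\lambda+\mathrm i\omega.\tag{C.6}$$

For $|x|\le2x_0$, choose $\lambda$ with $\psi'(\lambda)=x$. Then $|\lambda|\le4|x|/3$ and $\psi(\lambda)-\lambda x\le-2x^2/5$. After extracting $e^{\psi(\lambda)-\lambda x}$, the exponential in (C.6) is dominated by $e^{-\omega^2/4}$. Also $\psi^{(j)}(\lambda)=O(\Delta^{2-j})$ for $j\ge3$. As $\Delta\to\infty$, this exponential therefore differs from $e^{-\psi''(\lambda)\omega^2/2}$ by $o(1)$, uniformly in $x$ and for bounded $\omega$. Its integral lies between two positive constants, and hence
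$$0<g(x)\le Ce^{-2x^2/5},\qquad|g^{(j)}(x)|\le C_j(1+|x|)^jg(x),\qquad|x|\le2x_0.\tag{C.7}$$
For $|x|\ge x_0$, the choice $\lambda=x_0\operatorname{sign}x$ gives $|g(x)|\le Ce^{-3x_0|x|/8}$.

Let $0\le\chi\le1$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put
$$\tilde f(x)=\chi(x/x_0)g(x)+e^{-x_0^2/6}e^{-x^2/4}>0.$$
The moments of $\tilde f$ through order $J$ differ from those of $g$ by $O(e^{-x_0^2/6})$. Thus $f(x)=b_1\tilde f(b_2x)$ has mass one and variance one for some $b_1,b_2=1+O(e^{-x_0^2/6})$. Its cumulants are $\ell!\theta_\ell+O(e^{-x_0^2/6})$, so $|\kappa_\ell|\ge\eta_\ell$. Moreover $f\le Ce^{-x^2/5}$, which together with symmetry gives (A2) for a constant $K_0(J)$.

It suffices to verify (C.4) for $\tilde f$, since rescaling changes the coefficients and integrals by bounded factors. There are three contributions.

- The Gaussian summand contributes $O(e^{-x_0^2/6})$ to each integral.
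- On $x_0\le|x|\le2x_0$, the first summand contributes at most a constant times
$$\int_{x_0}^\infty(1+x)^{2\max(j,J)}e^{-4x^2/5+x^2/4+x_0^2/6}\,dx=O(e^{-x_0^2/6}).$$
- On $|x|\le x_0$ we have $\tilde f\ge g$. By (C.7), the first summand contributes $O(1)$ to the first integral in (C.4). By (C.5), it contributes zero to the second, if $a_\ell=\ell\theta_\ell$.

Finally, delete the terms involving $e^{-x_0^2/12}$ from these coefficients. By the first bound in (C.4), this costs $O(e^{-x_0^2/6})$ in the second, and it leaves $|a_\ell|\le C\eta_\ell$. ∎

The next lemma extends the moment-matching idea of Wang et al. (2008). The mean imitates a selected set of cumulant changes, and only the remainder is visible in the data. For any function $w$, write $w_v(x)=e^{-v}w(e^{-v}x)$.

**Lemma C.5.** Take $f$ and $a_\ell$ from Lemma C.4, and let $\mathcal C\subset\{2,4,\dots,J\}$. Define
$$w=-(xf)'-\sum_{\ell\in\mathcal C}a_\ell f^{(\ell)},\qquad I=\int w^2/f,\qquad\Gamma=\sum_{\ell\in\mathcal C}|a_\ell|\delta^{-\ell}.$$
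If $0<\rho\le1$ and $\rho\Gamma\le c$, there are probability densities $\nu_v$ on $[-L\delta/2,L\delta/2]$, $0\le v\le\rho$, such that $\pi_v=f_v*\nu_v$ satisfies
$$\|\sqrt{\pi_v}-\sqrt{\pi_0}\|_2\le\rho\sqrt I/2+C/m.$$

*Proof.* Put $k_0=\lceil2/\alpha\rceil$, and fix a smooth density $\varphi$ with compact support in $(-L/2,L/2)$. Let
$$\nu_v(x)=\delta^{-1}\varphi(x/\delta)P_v(x/\delta),$$
where $P_v$ is a polynomial of degree less than $k_0$ and $P_0=1$. We require the moments of orders $0,\dots,k_0-1$ of
$$\mathcal T_v=\partial_v\nu_v+\sum_{\ell\in\mathcal C}a_\ell e^{\ell v}\nu_v^{(\ell)}$$
to vanish.

The map from $P$ to the first $k_0$ moments of $\varphi P$ is a linear isomorphism. Our requirement is therefore a linear differential equation for the coefficients of $P_v$, with a matrix of norm at most $C\Gamma$. It preserves $\int\nu_v=1$. By Gronwall's inequality, $|P_v-1|\le C\rho\Gamma\le1/2$ on the support of $\varphi$. Thus $\nu_v$ is a probability density, and $\|\mathcal T_v\|_1\le C\Gamma$.

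Since $\partial_vf_v=w_v+\sum_{\ell\in\mathcal C}a_\ell e^{\ell v}(f_v)^{(\ell)}$, we have
$$\partial_v\pi_v=w_v*\nu_v+f_v*\mathcal T_v.$$
The Cauchy–Schwarz inequality gives $\int(w_v*\nu_v)^2/\pi_v\le I$. With (C.4), it also gives $\|f^{(k_0)}\|_1\le C$. Taylor's formula and the vanishing moments then yield
$$\|f_v*\mathcal T_v\|_1\le C\Gamma\delta^{k_0}\le C\Gamma m^{-2}.$$
Hence $y(x)=\int_0^\rho|f_v*\mathcal T_v(x)|\,dv$ has integral at most $Cm^{-2}$. Furthermore,
$$|\partial_v\sqrt{\pi_v+y}|\le\frac{|w_v*\nu_v|}{2\sqrt{\pi_v}}+\frac{|f_v*\mathcal T_v|}{2\sqrt y},$$
with the last term omitted where $y=0$. Integrate in $v$, apply Minkowski's inequality, and use $|\sqrt{\pi_v+y}-\sqrt{\pi_v}|\le\sqrt y$. ∎

### Proof of Theorem 2

Take $f$ from Lemma C.4. Let $b$ be $p$ times the constant $c$ in (C.4), and put $\rho=c_1\Psi(\boldsymbol\eta,b)$ for a small $c_1$. Then
$$c_1r_m\le\rho\le\delta^2+r_m.$$
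Let $\mathcal C$ consist of the orders with $\eta_\ell>0$ and $\delta^\ell/\eta_\ell\ge r_m\eta_\ell^{-2p}$.

For $\ell\in\mathcal C$ we have $\rho\le2c_1\delta^\ell/\eta_\ell$. Thus $\rho\Gamma\le Cc_1$, and Lemma C.5 applies. For $\ell\notin\mathcal C$ we have $\rho\le2c_1r_m\eta_\ell^{-2p}$, and in addition $\rho\le c_1r_me^{b\Delta^2}$. Since (C.4) gives $I\le C(e^{-c\Delta^2}+\sum_{\ell\notin\mathcal C}\eta_\ell^2)$, it follows that
$$mI\rho^{2+1/\beta}\le Cc_1^{1/p}\log m.\tag{C.8}$$

*The processes.* Fix a smooth function $0\le\Omega\le1$ with compact support in $(0,1)$ and $\Omega(1/2)=1$. Let $h=C_3\rho^{1/\beta}$ and $M=\lfloor1/h\rfloor$. For $\xi\in\{0,1\}^M$, define
$$v_\xi(t)=\rho\sum_{a=1}^M\xi_a\,\Omega(t/h-a+1).$$
For $C_3$ large, depending only on $\beta$ and $L$, all functions $2v_\xi$ belong to $\mathcal H$.

Draw $\xi$ and $\xi'$ independently and uniformly from $\{0,1\}^M$, and put $V=2v_\xi$. Given $\xi'$, draw the $S(t_j)$ independently with densities $\nu_{v_{\xi'}(t_j)}$. Interpolate linearly, with $S$ constant on $[0,t_1]$. The range of $S$ has length at most $L\delta$, and its slopes are at most $Lm\delta$, so (A1) holds. The processes $S$ and $V$ are independent.

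*One cell.* Consider the first subject. The triples consisting of $\xi_a$, $\xi'_a$, and the data in the cell $((a-1)h,ah]$ are independent over $a$. All remaining data are independent of these triples. Each cell contains at most $2mh$ observations.

If $\xi_a=\xi'_a=0$, the observations in cell $a$ are independent with density $\pi_0$. If $\xi_a=\xi'_a=1$, they are independent with densities $\pi_v$, for values $v\in[0,\rho]$. Call the two joint laws $P_{00}$ and $P_{11}$. By Lemma C.5 and (C.8), their Hellinger affinity $\mathcal A$ satisfies
$$\mathcal A^2\ge\exp\{-4mh(\rho^2I/2+Cm^{-2})\}\ge\tfrac12\,m^{-Cc_1^{1/p}}.$$
Each of the two cases has probability $1/4$. By Le Cam's inequality (Tsybakov 2009, lemma 2.3), every guess of $\xi_a$ is wrong with probability at least
$$\tfrac14\int\min(dP_{00},dP_{11})\ge\mathcal A^2/8.$$

*All cells.* The posterior distribution of $\xi$ factorizes over cells. The probability of recovering the entire vector is therefore at most $(1-\mathcal A^2/8)^M$. Because $\rho\le\delta^2+r_m$, we have $M\ge m^c$ with $c$ independent of $c_1$. For sufficiently small $c_1$, this probability is at most $1/2$.

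If $\mathcal L<\rho/2$, then $V_1(0)=0$ implies $|\hat V_1(t)-\hat V_1(0)-V_1(t)|<\rho$ for every $t$. At the center of cell $a$, we have $V_1=2\rho\xi_a$. Thresholding $\hat V_1-\hat V_1(0)$ at $\rho$ would thus recover $\xi$. Hence $P(\mathcal L\ge\rho/2)\ge1/2$, and $E\mathcal L\ge\rho/4$. ∎

### Proof of Corollary 1

Here $\Delta^2=\eta^{-2/(\ell-2)}$, and we apply (4).

In case (a), $\Delta^2$ exceeds a large multiple of $\log m$. The exponential term then exceeds $\delta^2+r_m$ in both bounds and can be dropped.

In case (b), the stated condition is $\Delta^2=o(\log m)$. If it holds, then $cr_m\le\mathcal R\le Cr_me^{C\Delta^2}=r_mm^{o(1)}$. If it fails, then along a subsequence $e^{c\Delta^2}$ exceeds a positive power of $m$. The other terms of $\Psi$ are at least $\delta^\ell$, which exceeds $r_m$ by a power of $m$ because $\alpha\ell<p$.

For (c), divide (3) by $r_m$. For $k=2$ and $k=\ell$, the ratio $\delta^k/r_m$ tends to zero if $k\alpha\ge p$ and to infinity otherwise. Since $\eta^{-2p}\le Ce^{c\Delta^2}$, the three assertions follow. ∎
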